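# Nested Joins of Parity Games and Low-Degree Polynomial-Time Algorithms

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In a parity game two players move a token through a finite digraph whose vertices carry priorities. The highest priority that recurs forever decides who wins.

Solving these games is equivalent to model checking the modal $\mu$-calculus, and the complexity of the problem was open for decades. Calude et al. [2] gave a quasi-polynomial algorithm. Preprints from 2026, starting from a search procedure due to OpenAI, place the problem in P (see [4, 10]). Their exponents are large. The best explicit bound we know of is $O(n^{41})$ arithmetic operations for $n$ vertices, which Comin [4] derives from an algorithm of Hajiaghayi and Mittal. For structured games, the question is therefore how small the degree can be made.

Let $\mathcal C$ be a hereditary class of games solvable in time $O(n^c)$. The main theorem of Dittmann, Kreutzer and Tomescu [5, Theorem 4.10] solves the *join* of two such games in time $O(n^{2+\max\{3,c\}})$. When that theorem is iterated, every level of nesting adds 2 to the exponent. In this paper we remove the dependence on the depth. As in [5], we assume that the construction of the game is given. We prove the following, for every fixed $\varepsilon>0$.

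- A game built from members of $\mathcal C$ by **any number** of joins and disjoint unions, nested to any depth, can be solved in time $O(n^{\max\{5,c+1\}+\varepsilon})$.
- A single join, or any fixed number of joins, can be solved in time $O(n^{1+\max\{3,c\}}\log n)$.

Thus unbounded nesting costs at most a factor $n^\varepsilon$ more than the earlier bound for one join, and less than that bound when $c>3$. For one join we gain a factor $n/\log n$.

Both statements follow from Theorem 4.8, which covers more general decompositions. It gives time $O(n^{5+\varepsilon})$ for the tree substitution games posed as an open problem in [5]. The same bound holds for all biorientations of undirected graphs of bounded modular width. It also holds for games in which the players alternate and the underlying undirected graph has bounded rank-width. Our algorithms are deterministic and do not use the general polynomial-time results.

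Earlier work on restricted classes covers bounded tree-width [7, 13] and bounded directed clique-width [14]. Gajarský et al. [8] give recursive algorithms parameterised by directed feedback vertex set, distance to a tournament, and modular width. The arcs of a join may be oriented arbitrarily, so even a single join can have unbounded directed clique-width [5].

We use three earlier ideas. The first is the observation in [5] that a complete bipartite connection between the two players restricts how a game can split into winning regions. The second is to summarise a play between separator vertices by its endpoint and highest priority [7, 13]. The third is the search by balanced queries of Chen, Li and Yannakakis [3]; see also [9, 10].

The difficulty with joins is that the pieces on the two sides stay coupled through unboundedly many arcs. We overcome it by representing each biclique by a single label, and by running a speculative computation in which large pieces are checked only rarely.

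## 2 Preliminaries

All graphs are finite. Two vertices of a digraph are *adjacent* if there is an arc between them in at least one direction. This defines the *underlying graph*, and the digraph is called a *biorientation* of it. The words *edge* and *connected* refer to the underlying graph.

We write a parity game as $P=(V,V_\circ,V_\square,E,\Omega)$. The owner of the current vertex chooses the next arc, and loses if there is none. Player $\circ$ wins an infinite play when the largest priority seen infinitely often is even. Parity games are positionally determined [6], also when priorities are placed on arcs. We write $P\cap A$ for the game induced by $A\subseteq V$. A class is *hereditary* if it is closed under taking induced games.

An arc or edge is *mixed* if its ends have different owners. A *biclique* is a pair $(X,Y)$ of nonempty sets $X\subseteq V_\circ$, $Y\subseteq V_\square$ such that every vertex of $X$ is adjacent to every vertex of $Y$. A set *meets* $(X,Y)$ if it intersects both $X$ and $Y$.

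A *join* of two disjoint games [5, Definition 4.1] is obtained by adding arcs between them so that any two vertices from different games with different owners become adjacent. Arcs between the two games whose ends have the same owner may be added freely.

Running times refer to a random access machine with words of $O(\log n)$ bits.

## 3 Parity Games with Exits

### 3.1 Basic Definitions and Results

To treat a piece of a game separately, we must record what happens when the token leaves it. We use the *labels*
$$-\infty<\dots<-3<-1<2<4<\dots<+\infty .$$
The *magnitude* of $a$ is $|a|$, with the convention that $|{+\infty}|>|{-\infty}|>|a|$ for every finite $a$. The *product* $a\otimes b$ is whichever of $a,b$ has larger magnitude. It is associative, commutative and monotone in each argument. Multiplying by a positive label never decreases a label, and multiplying by a negative one never increases it.

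A label $y$ *reaches* $t$ if $y\ge t>0$ or $y\le t<0$. Directly from the definitions,
$$a\otimes(1-y)>0\iff a\ge y\qquad\text{for finite } y, \tag{1}$$
$$a\otimes y\text{ reaches }t\iff y\text{ reaches }t\qquad\text{for }|a|<|t|. \tag{2}$$

A *game with exits* $\Gamma$ is a directed multigraph whose vertices belong to $\circ$ or $\square$ and whose arcs have finite labels. Each vertex also has a labelled *exit*. A *move* follows an arc or takes the exit, which ends the play. If a construction gives a vertex several exits, we keep the best one for its owner.

The payoff of a finite play is the product of its labels. An infinite play has payoff $+\infty$ if the label of largest magnitude seen infinitely often is positive, and $-\infty$ otherwise. Player $\circ$ maximises and Player $\square$ minimises. There are finitely many payoffs and each threshold objective is $\omega$-regular, so every vertex has a value $\mathrm{val}(v)$. Finite values are labels of $\Gamma$.

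By monotonicity, a payoff does not decrease when finite blocks of the play are replaced by blocks of larger product, or when blocks of positive product are inserted. The symmetric statements hold for $\square$.

Let $\varphi$ assign labels to vertices. The *$\varphi$-worth* of an arc with label $a$ and head $v$ is $a\otimes\varphi(v)$. The worth of an exit is its label. To *cut* a set $F$ of arcs is to replace each of them by an exit at its tail, labelled with its $\varphi$-worth. We denote the result by $\Gamma[F,\varphi]$.

The game $\Gamma[F,\mathrm{val}]$ has the same values as $\Gamma$. Indeed, either player can follow an optimal strategy of the cut game until an arc of $F$ is taken, and then play optimally in $\Gamma$.

A vertex $w$ that is incident with no mixed arc can be *eliminated* as follows.

1. Delete the loops at $w$. If one of them has the sign favourable to the owner, give $w$ the infinite exit of that sign.
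2. For each arc $(u,w)$ with label $a$, give $u$ the exit $a\otimes e$, where $e$ is the exit label of $w$. Moreover, for each arc $(w,u')$ with label $b$, add a *shortcut* $(u,u')$ with label $a\otimes b$.
3. Delete $w$. Among parallel shortcuts keep the best one for the owner.

**Lemma 3.1.** *Elimination preserves the values of the remaining vertices. In a game with $s$ vertices and bounded arc multiplicity, any sequence of eliminations takes time $O(s^3)$, including the later recovery of the values of the eliminated vertices. In particular, such a game without mixed arcs can be solved in time $O(s^3)$.*

*Proof.* The owner can repeat a favourable loop forever, and never gains from an unfavourable one. A move into $w$ and the following move are made by the same player, so they can be merged. Each elimination takes time $O(s^2)$. Values are recovered in reverse order: $\mathrm{val}(w)$ is the best $\mathrm{val}$-worth of a move that $w$ had after step 1. □

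### 3.2 Computing Values in Stages

We shall determine values in order of decreasing magnitude. Let $i(t)=\circ$ for $t>0$ and $i(t)=\square$ for $t<0$.

The *stage game* $H(\varphi,t)$ is played on $\{v: |\varphi(v)|\le|t|\}$. An arc is *inner* if both its ends lie in this set and its label has magnitude less than $|t|$. Every other move ends the play, and Player $i(t)$ then wins exactly if the $\varphi$-worth of that move reaches $t$. Infinite plays are decided by parity. A *dominion* is a set, possibly empty, from which $i(t)$ can win while ensuring that no inner arc leaving the set is taken. Unions of dominions are dominions.

Write $\varphi\equiv_t\psi$ if the two maps agree wherever one of them has magnitude greater than $|t|$. In that case $H(\varphi,t)=H(\psi,t)$. Put $H_t=H(\mathrm{val},t)$ and $W_t=\mathrm{val}^{-1}(t)$.

**Lemma 3.2.** *The winning region of $i(t)$ in $H_t$ is $W_t$.*

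*Proof.* Cut all arcs that are not inner, using $\mathrm{val}$. Values do not change. By (2), the payoff of a play from a vertex of $H_t$ now reaches $t$ exactly if $i(t)$ wins that play in $H_t$. A value of magnitude at most $|t|$ reaches $t$ only if it equals $t$. □

Call $\varphi$ *$t$-correct* if $\varphi\equiv_t\mathrm{val}$ and $\varphi^{-1}(t)$ is a dominion of $H_t$. Entries of smaller magnitude may be wrong.

**Lemma 3.3.** *Let $\varphi$ be $t$-correct, let $C=\varphi^{-1}(t)$, and let $\psi$ be the value map of $\Gamma[F,\varphi]$.*

1. *The map $\psi$ is $t$-correct and $C\subseteq\psi^{-1}(t)$.*
2. *Let $K$ be a set of vertices of $H_t$. Suppose that $i(t)$ has a strategy in $H_t$ under which every play from $K$, until it enters $C$, stays in $K$ and uses no inner arc of $F$ with both ends in $K$. Suppose also that $i(t)$ wins those of these plays that never enter $C$. Then $K\subseteq\psi^{-1}(t)$.*

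*Proof.* The labels of magnitude at most $|t|$ form an interval. Collapsing it to a point is a monotone map. After this collapse, every play has the same payoff in $\Gamma[F,\varphi]$ as in $\Gamma[F,\mathrm{val}]$. Hence $\psi\equiv_t\mathrm{val}$.

The stage game of $\Gamma[F,\varphi]$ is therefore $H_t$ with one change: an inner arc of $F$ ends the play, and $i(t)$ wins exactly if its head is in $C$. By Lemma 3.2, the winning region of $i(t)$ in this game is $\psi^{-1}(t)$. The strategy for the dominion $C$ still wins there. So does the strategy for $K$, followed by the strategy for $C$.

Finally, $\psi^{-1}(t)$ is a dominion of $H_t$: follow the winning strategy of the changed game until an inner arc of $F$ is taken, and then switch to the strategy for $C$. □

### 3.3 Finding a Value with Few Queries

Let $S$ be a set of vertices of $\Gamma$ and let $\rho$ be a new symbol. A *query game* for $S$ is specified by labels $\eta(v)$ for $v\in S\cup\{\rho\}$. It is obtained by multiplying every finite exit label by $\eta(\rho)$, and then cutting all arcs into $S$ using $\eta$.

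The next lemma adapts the method of [3, 9]. Jha and Chalasani [10] obtain the same number of queries for nested fixpoints. We need a version that returns a value, and in which the exponent of $d$ in the remaining work does not grow with $|S|$. The sparse search of [1] does only polynomial work between queries, but we need the number of queries to be nearly quadratic.

**Lemma 3.4.** *Suppose that $\Gamma$ has at most $d\ge4$ distinct labels. Let $z\in S$ and $\kappa=|S|+1$. Then $\mathrm{val}(z)$ can be computed by asking $O(\kappa^2\log(\kappa d))$ times for the value of a vertex of $S$ in a query game. Choosing the queries takes time $d^2(\kappa\log d)^{O(\kappa)}$.*

*Proof.* For choosing the queries, renumber the finite labels so that their magnitudes are smaller than an even number $D=O(d)$. Signs and the order of magnitudes are preserved. Below, $a$ ranges over finite labels of magnitude at most $D$. Put $T=S\cup\{\rho\}$.

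**Questions.** A *segment* from $u\in S$ is a play from $u$, stopped when an arc first enters $S$. If it is infinite or takes an infinite exit, one player wins it *outright*. Otherwise it has an *outcome* $(v,a)$. Here $a$ is the product of its labels, and $v$ is its last vertex, or $\rho$ if it takes an exit.

A *question* $(u,\theta)$ specifies a threshold $\theta_v$, finite or $+\infty$, for each $v\in T$. It asks whether $\circ$ can force from $u$ an outright win or an outcome in
$$O_\theta=\{(v,a):a\ge\theta_v\}.$$
To answer it, round $\theta_v$ up to a finite label $y$ of $\Gamma$ and put $\eta(v)=1-y$, in the original numbering. If there is no such $y$, put $\eta(v)=-\infty$. By (1), the answer is yes exactly if $u$ has positive value in this query game.

**Rankings.** We use a form of progress measures [11]. Fix a player, and let $\sigma=1$ for $\circ$ and $\sigma=-1$ for $\square$. A *ranking* is a sequence of distinct elements of $T$ that includes $\rho$ and $z$, with a *level* in $\{0,\dots,D\}$ between any two consecutive elements. Let $\ell(u,v)$ be the largest level between $u$ and $v$, with $\ell(u,u)=0$. For $u,v$ in the sequence, the ranking *allows* $(u,v,a)$ if
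$$\sigma a\ge-\ell(u,v)\ \text{ when $u$ strictly precedes $v$},\qquad \sigma a>\ell(u,v)\ \text{ otherwise}.$$
A ranking is *true* if, from every $u\in S$ in it, its player can force an outright win or an outcome $(v,a)$ such that $(u,v,a)$ is allowed.

The answer no *refutes* every ranking for $\circ$ that contains $u$ and allows from $u$ only outcomes in $O_\theta$. The answer yes refutes every ranking for $\square$ that contains $u$ and allows from $u$ no outcome in $O_\theta$. True rankings are never refuted.

Let $-\infty=y_0<y_1<\dots<y_m=+\infty$ list the infinite labels and those of magnitude less than $D$. Put $b_j=1-y_j$ for $0<j<m$ and $b_m=1-D$, so that $b_1>\dots>b_m$. A *candidate of index $j$* consists of

- a ranking for $\circ$ that allows $(\rho,z,b_j)$, omitted if $j=0$, and
- a ranking for $\square$ that allows $(\rho,z,b_{j+1})$, omitted if $j=m$.

A candidate *survives* as long as none of its rankings is refuted.

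**The correct index always has a survivor.** Turn all finite exits into arcs to a vertex $\rho$, whose only move is an arc to $z$ labelled $b_j$. By (1), Player $\circ$ wins this parity game from $\rho$ if $\mathrm{val}(z)\ge y_j$, and Player $\square$ wins it otherwise. In both cases the winner restarts an optimal strategy after each visit to $\rho$.

Fix a positional winning strategy. Form a graph on the elements of $T$ reachable from $\rho$ under it. Its arcs are $(\rho,z,b_j)$ and the triples $(u,v,a)$ given by conforming segments. Every cycle has a product favourable to the winner, and any ranking that allows all these arcs is true.

We claim that a graph with only favourable cycles and with magnitudes at most $h$ has an ordering, with levels at most $h$, that allows all its arcs. Order the strong components topologically and put level $h$ between them. In a component with arcs, the label of largest magnitude $h'$ lies on a cycle and so is favourable. Delete the arcs with this label and order the component by induction, with levels at most $h'-1$. The deleted arcs are then allowed as well. This proves the claim.

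If $\mathrm{val}(z)=y_j$, applying this argument to $b_j$ and to $b_{j+1}$ gives a candidate of index $j$ whose rankings are true.

**A useful question exists.** Let $\Phi$ count the unordered pairs of survivors with different indices, and suppose $\Phi>0$. Of all $n^*$ survivors, let $n^-$ lie strictly below a median index and $n^+$ strictly above it. Then $n^\pm\le n^*/2$ and $\Phi\le(n^-+n^+)n^*$. Split off the larger of these two sets. We obtain a $j$ such that the *lower group* (indices $<j$) and the *upper group* (indices $\ge j$) have sizes whose product is at least $\Phi/4$.

Consider the $\circ$-rankings of the upper group and the $\square$-rankings of the lower group, with multiplicity. All of them allow $(\rho,z,b_j)$.

Put $\Delta=2\kappa+1$ and $w(a)=\operatorname{sign}(a)\Delta^{|a|}$. For a ranking, let $x_u$ be the sum of $2\Delta^\ell$ over the levels $\ell$ before $u$. If $u$ strictly precedes $v$, then $x_v-x_u\ge2\Delta^{\ell(u,v)}$. Otherwise $x_u-x_v<\Delta^{\ell(u,v)+1}$. So every allowed triple satisfies
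$$\sigma w(a)+x_v>x_u. \tag{3}$$
For $q\in\mathbb R^T$ define
$$f(q)=\operatorname*{avg}_{\text{upper}}\ \max_u\,(x_u-q_u)+\operatorname*{avg}_{\text{lower}}\ \max_u\,(x_u+q_u),$$
where each maximum ranges over the elements of the ranking concerned. This function is convex and piecewise linear. It is bounded below, as the choice $u=\rho$ shows. So it has a minimiser $q$, at which $0$ is a subgradient.

Hence we can give each ranking a probability distribution on its maximisers so that the two groups have the same average distribution. Some $u\in T$ has probability at least $1/\kappa$ in that distribution. This $u$ is a maximiser for at least a $1/\kappa$ fraction of each group.

By (3), these $\circ$-rankings allow from $u$ only outcomes with $w(a)+q_v>q_u$. These $\square$-rankings allow from $u$ only outcomes with $w(a)+q_v<q_u$. Since both kinds allow $(\rho,z,b_j)$, we have $u\ne\rho$. The first inequality defines a set $O_\theta$. Either answer to $(u,\theta)$ therefore removes at least a $1/\kappa$ fraction of one group.

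**Finding a question.** For $u\in S$ and $v\in T$, sort the upper group by the least $a$ for which its $\circ$-ranking allows $(u,v,a)$, taking $+\infty$ if there is none. If the group has $N$ members, retain the values at positions $\lceil gN/(2\kappa^2)\rceil$ for $g=1,\dots,2\kappa^2$.

In the question found above, round each $\theta_v$ up to a retained value. For each $v$, at most $N/(2\kappa^2)$ members of the upper group cease to be refuted by the answer no. No member of the lower group ceases to be refuted by the answer yes. So among $\kappa^{O(\kappa)}$ questions there is one for which either answer removes at least a $1/(2\kappa)$ fraction of a group.

We find such a question by counting, and ask it. This multiplies $\Phi$ by at most $1-1/(8\kappa)$. Initially $\log\Phi=O(\kappa\log(\kappa d))$. After $O(\kappa^2\log(\kappa d))$ questions, only the correct index has survivors.

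It remains to explain the counting. For a fixed index, the two rankings can be counted separately. Every condition involved in one count is a Boolean combination of statements "$(u,v,a)$ is allowed", which mention $O(\kappa^3\log(\kappa d))$ labels in total. For a fixed sequence, such a statement only compares levels with $|a|$. The possible level vectors therefore split into $(\kappa\log d)^{O(\kappa)}$ boxes on which all conditions are constant.

We sum the sizes of the appropriate boxes over all sequences, multiply the counts for the two players, and sum over the indices. One count thus takes time $d(\kappa\log d)^{O(\kappa)}$. Each question needs $d\kappa^{O(\kappa)}$ counts. □

## 4 Nested Joins of Parity Games

We first isolate the properties of nested joins that the algorithm uses.

**Definition 4.1.** *A $(\mathcal C,k)$-decomposition of $P$ is a rooted tree with a nonempty set $A_x\subseteq V$ at each node $x$. The root has the set $V$. An inner node has between $2$ and $k$ children, whose sets partition its own. The sets at the leaves are called parts. We require:*

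- **(D1)** *Every part induces a game in $\mathcal C$.*
- **(D2)** *Every node $x$ comes with a list of at most $k$ bicliques that cover all mixed edges between $A_x$ and $V\setminus A_x$.*
- **(D3)** *If $w\notin A_x$ has a neighbour in $A_x$ with the same owner as $w$, then $w$ is adjacent to all vertices of $A_x$ with the other owner.*

Throughout this section $\mathcal C$ is hereditary and solvable in time $O(n^c)$, and $P$ is given with a $(\mathcal C,k)$-decomposition. Constants may depend on $\mathcal C$ and $k$. We renumber the priorities so that they lie between $2$ and $O(n)$, but always call the solver for $\mathcal C$ with the original priorities. Put $\lambda(v)=(-1)^{\Omega(v)}\Omega(v)$.

### 4.1 Splitting a Game into Cells

**Definition 4.2.** *An instance is a game with exits $\Gamma$ on a set $M\subseteq V$, with owners as in $P$ and arbitrary exits, for which some $L\subseteq V\setminus M$ satisfies:*

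- **(I1)** *No part intersects both $M$ and $L$. No mixed edge of $P\cap(M\cup L)$ has an end in $L$.*
- **(I2)** *The arcs of $\Gamma$ are the original arcs of $P\cap M$, each labelled by $\lambda$ of its head, and at most one shortcut for each ordered pair. The label of a shortcut $(u,u')$ has magnitude at least $\Omega(u')$, and $P$ has a walk from $u$ to $u'$ whose interior is nonempty and lies in $L$.*

Shortcuts are never mixed, by (I1). The game $P$ is itself an instance with $L=\emptyset$, if every vertex receives the worst infinite exit for its owner. Its values are $+\infty$ and $-\infty$ on the two winning regions.

We write $s=|M|$. With an instance we store the decomposition restricted to $M$. Nodes with $A_x\cap M=\emptyset$ are discarded, and a node with only one remaining child is replaced by that child. The restricted decomposition has size $O(s^2)$.

**Lemma 4.3.** *Let $1/2\le p\le s$. From $M$ and $p$ we can compute, in time $O(s^2)$, a family $\mathcal B(p)$ of $O(s/p)$ bicliques of $P\cap M$ and a family of $O(s/p)$ cells $N\subseteq M$. Each cell has a core $N'\subseteq N$ with $1\le|N'|\le p$, and the following hold.*

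1. *In the restriction of $\Gamma$ to a cell $N$, with arbitrary exits, the vertices of $N\setminus N'$ can be eliminated. The result is an instance on $N'$.*
2. *Let $K$ be a strongly connected subgraph of $\Gamma$ that meets no member of $\mathcal B(p)$. Then $K$ has no mixed arc, or consists of original arcs inside one part, or lies in a cell.*

*Proof.* Process the tree from the leaves upwards. Mark $x$ if more than $p$ vertices of $M\cap A_x$ lie in the set of no marked descendant. At most $s/p$ nodes are marked. Then close the marked set under lowest common ancestors, which at most doubles it.

Call the root, the marked nodes and their children *chosen*. Let $\mathcal B(p)$ consist of the bicliques listed at chosen nodes, restricted to $M$, omitting those in which a side becomes empty.

Deleting the marked nodes leaves $O(s/p)$ components. The top node $x$ of a component is chosen. At most one marked node $y$ has its parent in the component, because the lowest common ancestor of two such nodes would be marked. If there is no such $y$, put $A_y=\emptyset$, with an empty list of bicliques. Since $x$ is unmarked, $|M\cap(A_x\setminus A_y)|\le p$.

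For each component, choose a player and one side of each biclique listed at $y$, in all possible ways. Obtain $N$ from $M\cap A_x$ by deleting the chosen sides and that player's vertices in $A_y$. Put $N'=N\setminus A_y$, and discard the cell if $N'$ is empty.

For statement 1, put $L'=L\cup(N\setminus N')$. The set $N\cap A_y$ has only one owner, and by (D2) no mixed edge joins it to $N'$. So no mixed edge of $P\cap(N'\cup L')$ has an end in $L'$. Also $A_y$ is a union of parts. This gives (I1) and makes the eliminations possible. New shortcuts concatenate old arcs, so (I2) holds too.

For statement 2, suppose that $K$ has a mixed arc $e$. Let $\widehat K$ consist of the vertices of $K$ and the interiors of the walks belonging to its shortcuts. This set is connected in $P$. By (I1), every mixed edge within $\widehat K$ has both ends in $K$. By (D2), no such edge leaves $A_x$ when $x$ is chosen. It follows that, for chosen $x$,
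$$\text{if }\widehat K\cap A_x\text{ has vertices of both players, then }\widehat K\subseteq A_x. \tag{4}$$
Otherwise connectivity gives an edge within $\widehat K$ that leaves $A_x$. It is not mixed, and (D3) then produces a mixed one.

If an end of $e$ lies in the part of a marked leaf, then both ends do. By (4), $\widehat K$ lies in this part. By (I1), $K$ has no shortcut.

Otherwise both ends of $e$ lie in $A_x\setminus A_y$ for some component. By (4), $\widehat K\subseteq A_x$ and $\widehat K\cap A_y$ has at most one owner. Moreover, $K$ avoids a side of each biclique listed at $y$. So $K$ lies in a cell. □

### 4.2 Pinning Bicliques

For $u\in V_\circ$ put $a(u)=\max\{\lambda(u),2\}$ and $g(u)=-a(u)-1$. For $v\in V_\square$ let $g(v)$ be the least even number that is at least $\Omega(v)$. Every vertex $w$ satisfies
$$|g(w)|\le\Omega(w)+1. \tag{5}$$

Given an instance $\Gamma$ and a family $\mathcal B$ of bicliques of $P\cap M$, construct $\Gamma^{\mathcal B}$ as follows. For each $(X,Y)\in\mathcal B$ add a $\square$-vertex $z$ with exit $+\infty$, called its *hub*. Add an arc $(w,z)$ labelled $g(w)$ for every $w\in X\cup Y$. Add an arc $(z,u)$ labelled $a(u)$ for every $u\in X$.

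**Lemma 4.4.** *The vertices of $M$ have the same values in $\Gamma$ and in $\Gamma^{\mathcal B}$.*

*Proof.* Each player follows an optimal strategy in an imagined play of $\Gamma$ and never moves to a hub.

Player $\square$ answers a move $(u,z)$ by returning to $u$. This inserts a block of negative product.

Player $\circ$ reacts to moves $v\to z\to u$, with $v\in Y$ and $u\in X$, as follows. If $(v,u)$ is an original arc, she imagines that it was taken. This is harmless because $g(v)\otimes a(u)\ge\lambda(u)$. Otherwise $(u,v)$ is an original arc, and she takes it. This inserts a block with product $g(v)\otimes a(u)\otimes\lambda(v)$, which is positive. If $\square$ takes the exit of a hub, the payoff is $+\infty$.

For either player, the real payoff is thus at least as good as the imagined one. If the imagined play stops advancing, the real play ends in infinitely many favourable blocks and is won by that player. □

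**Definition 4.5.** *An instance pins $(X,Y)$ if there is a label $\eta$ such that every $u\in X$ has exit label at least $g(u)\otimes\eta$, and every $v\in Y$ has exit label at most $g(v)\otimes\eta$.*

Suppose that we cut all arcs into the hubs of $\Gamma^{\mathcal B}$, using any labels, and then delete the hubs. The result is an instance that pins every member of $\mathcal B$. From its values we get the value of each deleted hub as the least worth of its moves. In particular, a query for the set of hubs can be answered by solving one instance on $M$ that pins $\mathcal B$.

### 4.3 Solving a Pinned Instance

The algorithm keeps a tentative value map $\varphi$ and a current label $\tau$. It works through the labels in order of decreasing magnitude, with $-1$ serving as the value of undecided vertices. When a check reveals that something was missed at an earlier label, it returns there and erases all later decisions.

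In $H(\varphi,\tau)$, call a move *good* if it ends the play with a win for $i(\tau)$, or if it is an inner arc into $\varphi^{-1}(\tau)$. The procedure PART-TEST$(\varphi,\tau)$ handles each part $A$ as follows. It computes the largest set
$$Z\subseteq\{v\in A\cap M:\ |\varphi(v)|<|\tau|,\ \Omega(v)<|\tau|\}$$
such that every move of the opponent of $i(\tau)$ from $Z$ is good or is an original arc into $Z$. It then returns the winning region of $i(\tau)$ in $P\cap Z\in\mathcal C$.

Over all parts this takes time $O(s^2+s^c)$. If $\varphi$ is $\tau$-correct, then the returned vertices together with $\varphi^{-1}(\tau)$ form a dominion of $H_\tau$.

Let $F_0$ consist of all arcs other than the original arcs inside parts. Let $R(\varphi)$ consist of $\pm\infty$ and the labels of $\Gamma[F_0,\varphi]$. Then $|R(\varphi)|\le2s+2$. If $\varphi\equiv_t\mathrm{val}$, then $R(\varphi)$ and $R(\mathrm{val})$ have the same members of magnitude greater than $|t|$.

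Fix $\delta>0$. Given $p$, put $p_j=p/2^j$ and let $J$ be least with $p_J<1$. Lemma 4.3 gives no cells for $p_J$. In Algorithm 1, $\alpha$ is a sufficiently large constant depending on $k$ and $\delta$.

---

**Algorithm 1:** SOLVE-PINNED$(\Gamma,p)$, for an instance that pins $\mathcal B(p)$.

Set $\varphi\equiv-1$ and $\tau=+\infty$. For rounds $h=1,\dots,\lceil\alpha sp^\delta\rceil$ do the following, and then return $\varphi$.

1. Propose $(v,\tau)$ for every $v$ returned by PART-TEST$(\varphi,\tau)$.
2. Compute the value map $\psi$ of $\Gamma[F,\varphi]$ for each of the following sets $F$:
   - the set of all mixed arcs;
   - for each $j<J$ such that $\lceil p_j^{1+\delta}\rceil$ divides $h$, and each cell $N$ for $p_j$, the set of arcs not having both ends in $N$.

   Each time, propose all pairs $(v,\psi(v))$ with $|\psi(v)|>|\varphi(v)|$.
3. Consider the proposed labels and the members of $R(\varphi)$ of magnitude less than $|\tau|$. Replace $\tau$ by the one of largest magnitude, or by $-1$ if there is none.
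4. Set $\varphi(v)=\tau$ for every proposal $(v,\tau)$ of this round. Then set $\varphi(v)=-1$ wherever $|\varphi(v)|<|\tau|$.

---

The first game in step 2 is solved by Lemma 3.1. For a cell, the vertices outside it have only exits. We eliminate $N\setminus N'$, solve the instance on the core recursively, and recover the remaining values.

**Lemma 4.6.** *If $\Gamma$ pins every member of $\mathcal B(p)$, then Algorithm 1 returns $\mathrm{val}$.*

*Proof.* The *frontier* is the label $t$ of largest magnitude with $\varphi^{-1}(t)\ne W_t$. If $\varphi=\mathrm{val}$, let it be $-1$. Between rounds, every entry of $\varphi$ is $-1$ or has magnitude at least $|\tau|$.

**The invariant.** We show that $\varphi$ is always $t$-correct for its frontier $t$. This holds initially. A $t$-correct map is also $t'$-correct whenever $|t'|>|t|$. So, by Lemma 3.3 and the property of PART-TEST, no proposal has magnitude greater than $|t|$. For the same reason, the proposals with label $t$ extend $\varphi^{-1}(t)$ to a dominion.

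If the new $\tau$ has magnitude greater than $|t|$, then $\varphi$ does not change. If it has smaller magnitude, only entries of magnitude less than $|t|$ change. If it equals $t$, the proposals with label $t$ are accepted and all smaller entries are erased. Should this complete $W_t$, then either $\varphi=\mathrm{val}$ or the new frontier has empty preimage. In every case the invariant is preserved.

It follows that the magnitude of the frontier never increases, and that entries accepted at the frontier are permanent. Once $\varphi=\mathrm{val}$, it no longer changes. It remains to bound the number of rounds before that happens.

**Idle rounds.** Call such a round *idle* if it starts with $|\tau|>|t|$. An idle round decreases $|\tau|$, and a later increase never goes beyond the frontier. So idle rounds start with pairwise different labels $\tau$. Each of these is $+\infty$, or the value of a vertex, or a member of $R(\mathrm{val})$. There are therefore $O(s)$ idle rounds. In a round that is not idle, all proposals with label $t$ are accepted.

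**Phases.** We group the remaining rounds into phases. Consider the first such round that is not yet in a phase. Let $t$ be the frontier and $C=\varphi^{-1}(t)$. We choose a nonempty $K\subseteq W_t\setminus C$, and the phase lasts until $K\subseteq\varphi^{-1}(t)$. None of its rounds is idle, and there are at most $s$ phases.

Call $v\in W_t\setminus C$ *immediate* if it belongs to $i(t)$ and has a good move, or belongs to the opponent and has only good moves. If such a vertex exists, take $K=\{v\}$. By Lemma 3.3(2), applied to the set of mixed arcs, the phase takes one round.

Otherwise fix a positional winning strategy for $i(t)$ on $W_t$ in $H_t$. Consider the graph of conforming inner arcs on $W_t\setminus C$. Let $K$ be a strong component that no arc of this graph leaves. Every conforming move from $K$ is good or is an arc of $K$. Since no vertex is immediate, $K$ contains a cycle.

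The label of largest magnitude in $K$ lies on a cycle, so it has the sign of $t$. If $t$ is finite, its magnitude is thus at most $|t|-2$. Every vertex of $K$ has an incoming arc in $K$, so (I2) gives
$$\Omega(w)+1<|t|\qquad\text{for all }w\in K. \tag{6}$$

**Claim 1.** *The component $K$ meets no pinned biclique.*

Suppose that it meets one, pinned with label $\eta$. By (2), (5) and (6), for $w\in K$ the label $g(w)\otimes\eta$ reaches $t$ exactly if $\eta$ does. If $\eta$ reaches $t$, then a vertex of $i(t)$ in $K$ has a good exit and is immediate. If not, then a vertex of the opponent in $K$ has an exit that does not reach $t$, so it is not in $W_t$. Both are contradictions.

**Claim 2.** *Over all phases, each biclique of $P\cap M$ is met by at most one of these components.*

Suppose that $K$ and a later component $K'$ meet the same biclique. Within it, choose $w\in K$ owned by the opponent of $i(t)$, and $w'\in K'$ owned by $i(t)$. Both vertices lie in $H_t$, and $w'\notin C\cup K$. By (6), applied to both components, an original arc between them is inner in $H_t$.

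All inner arcs from $w$ end in $C\cup K$, so this arc is $(w',w)$. Hence $w'\in W_t$, and the later phase also has frontier $t$. But $\varphi(w)=t$ when that phase begins, so $w'$ is immediate. This contradicts the choice of $K'$.

**The length of a phase.** We distinguish three cases for the component $K$.

*Case 1: $K$ has no mixed arc.* By Lemma 3.3(2), the phase takes one round.

*Case 2: $K$ consists of original arcs inside one part.* We first show that the phase starts with $\tau=t$. Since its first round is not idle, it suffices to show $|\tau|\ge|t|$. This is clear in round 1, and also if the preceding round accepted proposals at its frontier.

Otherwise the preceding round was idle. It started with a $t$-correct map $\varphi'$ that has the same set $C$. By Lemma 3.3(2), the vertices of $K$ have value $t$ in $\Gamma[F_0,\varphi']$. So $t\in R(\varphi')$, and step 3 of that round did not pass over $t$.

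With $\tau=t$, the set $Z$ in PART-TEST contains $K$, by (6) and the choice of $K$. An arc of the opponent from $K$ into $Z$ is inner and not good, so it belongs to $K$. Hence the fixed strategy wins from $K$ in $P\cap Z$. The phase takes one round.

*Case 3: neither of the above.* By Claim 1, $K$ meets no member of $\mathcal B(p_0)$. Since there are no cells for $p_J$, Lemma 4.3 shows that it meets a member of $\mathcal B(p_J)$. So for some $j<J$ it meets no member of $\mathcal B(p_j)$ but meets one of $\mathcal B(p_{j+1})$.

By Lemma 4.3, $K$ lies in a cell for $p_j$. That cell is evaluated within $\lceil p_j^{1+\delta}\rceil$ rounds. This ends the phase by Lemma 3.3(2), whose hypothesis remains valid if $C$ has grown in the meantime. By Claim 2, at most $|\mathcal B(p_{j+1})|=O(s/p_j)$ phases are assigned to this $j$.

Altogether the number of rounds is at most
$$O(s)+\sum_{j<J}O(s/p_j)\,\lceil p_j^{1+\delta}\rceil=O(sp^\delta). \qquad\square$$

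**Lemma 4.7.** *Let $\gamma>2+\delta$. Suppose that instances with $x\le p$ vertices are solved in time at most $\beta x^\gamma$. Then Algorithm 1 takes time*
$$O\big(\beta s^2p^{\gamma-2}+s^{\max\{5,c+1\}+\delta}\big),$$
*with a constant independent of $\beta$. For $p=1/2$ it takes time $O(s^{1+\max\{3,c\}})$.*

*Proof.* Apart from the cells, a round takes time $O(s^{\max\{3,c\}})$. This proves the last statement.

The cells for $p_j$ are evaluated in $O(sp^\delta p_j^{-1-\delta})$ rounds, and there are $O(s/p_j)$ of them. One evaluation costs $O(s^3)+\beta p_j^\gamma$. The total is
$$O\Big(s^2p^\delta\sum_{j<J}p_j^{-2-\delta}\,(s^3+\beta p_j^\gamma)\Big)=O\big(s^{5+\delta}+\beta s^2p^{\gamma-2}\big),$$
because both sums are geometric. □

### 4.4 The Main Theorem

**Theorem 4.8.** *Let $\mathcal C$ be a hereditary class of parity games solvable in time $O(n^c)$, and fix $k\ge2$ and $\varepsilon>0$. Let $P$ be a game with $n$ vertices, given with a $(\mathcal C,k)$-decomposition.*

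1. *The winning regions of $P$ can be computed in time $O(n^{\max\{5,c+1\}+\varepsilon})$.*
2. *If the number of parts is bounded by a constant, they can be computed in time $O(n^{1+\max\{3,c\}}\log n)$.*

*Proof.* Put $\gamma=\max\{5,c+1\}+\varepsilon$ and $\delta=\varepsilon/2$. Algorithm 2 computes all values of an arbitrary instance. The constant $s_0$ is chosen below.

---

**Algorithm 2:** SOLVE$(\Gamma)$, for an instance with $s$ vertices.

1. If $s\le s_0$, solve $\Gamma$ by brute force and stop.
2. Put $r=\log s/(\log\log s)^2$, $r'=\log\log s$, $\mathcal B'=\mathcal B(s/r')$ and $\mathcal B=\mathcal B(s/r)\cup\mathcal B'$.
3. For each hub of $\mathcal B'$, compute its value in $\Gamma^{\mathcal B}$ by Lemma 3.4, with $S$ the set of all hubs. Answer the queries with SOLVE-PINNED$(\cdot,s/r)$.
4. In $\Gamma^{\mathcal B'}$, cut the arcs into the hubs using these values, and delete the hubs. Return the result of SOLVE-PINNED$(\cdot,s/r')$ on this instance.

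---

The value of a hub is determined by the values on $M$. By Lemma 4.4, a hub of $\mathcal B'$ therefore has the same value in $\Gamma^{\mathcal B}$ and in $\Gamma^{\mathcal B'}$. So step 4 cuts with the true values, and preserves the values on $M$. Every instance passed to Algorithm 1 pins the required family. Correctness follows from Lemma 4.6 by induction on $s$.

Finite labels stay of magnitude $O(n)$, because $y\mapsto1-y$ only exchanges $-1$ with $2$, $-3$ with $4$, and so on.

In step 3 we have $\kappa=O(r)$ and $d=O(s^2)$. Hence $(\kappa\log d)^{O(\kappa)}=s^{o(1)}$, and choosing the queries takes time $s^{4+o(1)}$. There are $O(r')$ searches, with $O(r'r^2\log s)$ queries in total.

Suppose that every smaller instance with $x$ vertices is solved in time at most $\beta x^\gamma$, where $\beta\ge1$. By Lemma 4.7, the running time is
$$O(r'r^2\log s)\cdot\big(\beta s^\gamma r^{2-\gamma}+s^{\gamma-\delta}\big)+O\big(\beta s^\gamma (r')^{2-\gamma}\big)+s^{4+o(1)}.$$
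Since $\gamma>5$, both $r'r^{4-\gamma}\log s$ and $(r')^{2-\gamma}$ tend to $0$. The running time is thus $o(1)\cdot\beta s^\gamma$, where the $o(1)$ does not depend on $\beta$. Choose $s_0$ so that this factor is at most $1$, and $r,r'\ge2$, for $s>s_0$. Then choose $\beta$ to cover step 1. This proves statement 1.

For statement 2, carry out steps 3 and 4 once, with $\mathcal B=\mathcal B'=\mathcal B(1/2)$ and with $p=1/2$ in Algorithm 1. The number of hubs is now bounded and $d=O(n)$. We make $O(\log n)$ calls to Algorithm 1, each taking time $O(n^{1+\max\{3,c\}})$. □

*Remark 4.9.* Without (D3) the theorem would cover all parity games. Subdivide each mixed arc twice, using vertices of least priority, so that only the middle arc is mixed. Let the ends of each middle arc form a part, and let all other parts be single vertices. No mixed edge then joins different parts.

## 5 Joins, Substitution and Width Parameters

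**Corollary 5.1.** *Let $\mathcal C$ be hereditary and solvable in time $O(n^c)$, and fix $\varepsilon>0$. A game given by a construction from members of $\mathcal C$ using joins and disjoint unions can be solved in time $O(n^{\max\{5,c+1\}+\varepsilon})$. If the number of operations is bounded, time $O(n^{1+\max\{3,c\}}\log n)$ suffices.*

*Proof.* Use the tree of the construction. For a node $x$, let $B_x$ contain the vertices outside $A_x$ that are first combined with $A_x$ by a join. Each of them is adjacent to all vertices of $A_x$ with the other owner. No other outside vertex has a neighbour in $A_x$. This gives (D3).

For (D2), list $(V_\circ\cap A_x,\,V_\square\cap B_x)$ and $(V_\circ\cap B_x,\,V_\square\cap A_x)$, omitting a pair with an empty side. □

The solver for $\mathcal C$ is only called on induced subgames of parts, so different parts may use different solvers. The corollary therefore includes the join of two different classes, as in [5, Theorem 4.10].

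The following games are the subject of the open problem in [5, Section 7]. Take a tree whose nodes are properly coloured with $\circ$ and $\square$. Replace each node by a game all of whose vertices belong to the player of its colour, and join the games of adjacent nodes. We call the result a *tree substitution game*.

**Corollary 5.2.** *For fixed $\varepsilon>0$, a tree substitution game given with its construction can be solved in time $O(n^{5+\varepsilon})$, whatever the depth and degrees of the tree.*

*Proof.* Let $\mathcal C$ be the class of games in which one player owns all vertices. By Lemma 3.1 we may take $c=3$.

Root the tree. At a node $x$, start with the vertex set of the game substituted for $x$, and add the vertex sets of the child subtrees one at a time. This defines a binary decomposition tree. The edges leaving any of these sets run from the game of $x$ to the games of its neighbours not yet included. They are all mixed and form at most one biclique. So (D2) and (D3) hold. □

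A *module* of an undirected graph is a vertex set to which each outside vertex is either completely adjacent or not adjacent at all. The *modular width* is the largest number of children of a prime node in the modular decomposition. Cographs have no prime nodes, so they are included below.

**Corollary 5.3.** *Fix $w$ and $\varepsilon>0$. The following games can be solved in time $O(n^{5+\varepsilon})$, with no decomposition given:*

1. *games whose underlying undirected graph has modular width at most $w$;*
2. *games in which every arc is mixed and the underlying undirected graph has rank-width at most $w$.*

*Proof.* In both cases the parts are single vertices.

For statement 1, compute the modular decomposition in linear time [12] and replace its series and parallel nodes by binary trees. Each $A_x$ is a module, so (D2) and (D3) hold as in Corollary 5.1.

For statement 2, Oum's algorithm [15] finds a rank-decomposition of width $O(w)$ in time $O(n^3)$. Root it on an edge. The vertices of each $A_x$ have $2^{O(w)}$ different neighbourhoods outside $A_x$. As all edges are mixed, vertices with the same nonempty outside neighbourhood have the same owner and form a biclique with that neighbourhood. This gives (D2), and (D3) is vacuous. □

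## 6 Adding Vertices

The algorithm of [5, Theorem 6.2] pays a factor $n$ for each added vertex. For the games considered here, a bounded number of added vertices leaves the bound of Theorem 4.8(1) unchanged.

**Theorem 6.1.** *Let $\mathcal C$, $k$ and $\varepsilon$ be as in Theorem 4.8, and fix $q$. Suppose that $P$ is given with a set $S$ of at most $q$ vertices and a $(\mathcal C,k)$-decomposition of $P\cap(V\setminus S)$. Then $P$ can be solved in time $O(n^{\max\{5,c+1\}+\varepsilon})$.*

*Proof.* Regard $P$ as a game with exits, and compute the values on $S$ by Lemma 3.4. This needs $O(\log n)$ queries. In a query game no arc enters $S$, and deleting $S$ leaves an instance for $P\cap(V\setminus S)$. We solve it by Algorithm 2, with $\varepsilon/2$ in place of $\varepsilon$, and read off the values on $S$ from their moves. Finally, cut the arcs into $S$ using the true values and call Algorithm 2 once more. □

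## 7 Conclusions

Given its construction, a game built by joins from a hereditary class solvable in time $O(n^c)$ can be solved with exponent $\max\{5,c+1\}+\varepsilon$, independently of the depth of nesting. For tree substitution games the exponent is $5+\varepsilon$. The constants grow quickly with $k$ and $1/\varepsilon$. For a single join with a single-player game, and in particular for tournaments, the bound of [5] remains better than ours by a logarithmic factor.

The exponent 5 has three sources. Dividing the size by $r$ costs a factor $r^2$ in Lemma 3.4 and another $r^2$ in Lemma 4.7. The logarithm in Lemma 3.4 counts as a fifth factor, because we can only afford $r$ close to $\log s$. We do not know whether any of these factors is necessary. We also leave open whether the same exponent is possible when joins are interleaved with unboundedly many pastings along vertices.
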